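# On Norm-Bounded Maximum Variance Unfolding, Laplacian Eigenmaps and Exact Isometric Embeddings of Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Maximum Variance Unfolding (MVU) with a bound on the operator norm of the Gram matrix. Consider any smooth, closed, connected Riemannian manifold of dimension at least two, with a smooth positive sampling density. We prove that, for a sufficiently small bound, every optimizer of the continuum program is a smooth, exactly isometric embedding into a finite-dimensional Euclidean space. Its coordinates are the lowest eigenfunctions of a weighted Laplacian. They all carry the same weight, except possibly in the top eigenspace. If the samples equidistribute and the graph distances are asymptotically exact, the discrete optimizers approach the set of these embeddings uniformly. The embedding dimension does not depend on the number of samples, but it may be large.

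## 1 Introduction

The basic goal of manifold learning is to represent data from an unknown manifold in a Euclidean space without distorting their intrinsic geometry. By Nash's theorem [Nas56], such a representation always exists. The classical spectral methods, however, do not produce it in general.

Maximum Variance Unfolding [WS06] maximizes the variance of a configuration subject to upper bounds on local distances. It recovers manifolds isometric to a convex Euclidean set [PG12, AP13], but on curved manifolds its optimizers can shrink lengths [Nay25]. Laplacian Eigenmaps (LE) [BN03] applies to curved manifolds, but in general it becomes isometric only in the limit of infinitely many coordinates [Zel09].

Paprotny and Garcke [PG12, Section 5.1] observed that the output of LE solves an MVU problem with one extra constraint, a bound on the operator norm of the Gram matrix. In their program, the local distances are those of the LE output itself. We ask what the same program does when it is given the *true* local distances.

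We shall show that, on every smooth closed connected manifold of dimension at least two with a smooth positive density, it solves the isometric embedding problem once the bound is small (Theorem 1). All distance constraints become active, the optimizers have finite rank, and they are smooth embeddings. The Lagrange multiplier of the distance constraints is a weighted Laplacian whose eigenmap is exactly isometric. Here eigenmaps are understood as in the semidefinite form of LE, which allows partial weights in the top eigenspace. Under the graph distance assumption of [PG12], the discrete program converges to these solutions (Theorem 3).

The main difficulty is that an eigenmap cuts the spectrum off sharply. It does not depend continuously on the operator, and the relevant perturbations may be much larger than the spacing of the eigenvalues. We therefore argue by topological degree and blow-up. The key step is a rigidity theorem for spectral projectors in $\mathbb R^d$ (Theorem 2). Nash's theorem is not used.

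### 1.1 Related Work

The continuum limit of MVU is due to Arias-Castro and Pelletier [AP13], whose compactness argument we adapt in Section 5. Error bounds in the convex case are given in [AJP20]. The duality between MVU and the optimization of a Laplacian was found in [SBXD06, XSB06].

Nayatani [Nay25] develops this duality on manifolds. He shows that a positive definite dual solution yields an isometric immersion, and that the dual solution can degenerate. Proposition 1 below is the norm-bounded analogue of his weak duality inequality. Our contribution is that, with a small norm bound, a positive definite dual solution always exists.

Eigenmaps of isotropy irreducible spaces are exactly isometric up to scale [Tak66]. On general closed manifolds, asymptotic isometry is known for heat kernel maps [BBG94] and for eigenmaps [Zel09]. Quantitative almost isometric versions are given in [Por16].

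Wang and Zhu [WZ15] correct the metric that defines the heat kernel to any finite order, and then apply Günther's iteration [Gün89]. This gives canonical exact embeddings, whose coordinates need no longer be eigenfunctions. Potash [Pot13] approximates metrics using linear combinations of eigenfunctions, in analogy with Kähler geometry. In that analogy, our embeddings resemble the balanced embeddings of [Don01].

Verma [Ver13] obtains approximately isometric embeddings from samples by following Nash's construction. See [MZ23, Section 5.5] for a survey of the isometry problem in manifold learning.

## 2 Norm-Bounded Maximum Variance Unfolding

### 2.1 Preliminaries

**Assumption 1** *$(\mathcal M,g)$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. The probability measure $\mu=p\,\mathrm{vol}_g$ has a smooth density $p>0$.*

We write $\preceq$ for the semidefinite order and define $c_d>0$ by
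$$c_dI=(2\pi)^{-d}\int_{|\xi|\le1}\xi\otimes\xi\,d\xi .$$

**Definition 1** *Let $a$ be a field of positive definite symmetric bilinear forms on $T^*\mathcal M$. The* weighted Laplacian *$L_au=-p^{-1}\operatorname{div}(p\,a\nabla u)$ is the self-adjoint operator on $L^2(\mu)$ with quadratic form $\int a(du,du)\,d\mu$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots$, with orthonormal eigenfunctions $\varphi_j$.*

As in [PG12], a weighted graph $G=(\{1,\dots,N\},E,d^w)$ has edge lengths $\sqrt{d^w_{ij}}$, and $D^G$ is its matrix of squared shortest path distances.

### 2.2 The Program and the Main Result

For $t>0$, *norm-bounded MVU* is the semidefinite program
$$\begin{aligned}\max_{K}\ &\operatorname{tr}K\\ \text{s.t. }&K_{ii}+K_{jj}-2K_{ij}\le d^w_{ij},\quad\{i,j\}\in E,\\ &K\mathbf 1=0,\qquad 0\preceq K\preceq Nt\,I.\end{aligned}\tag{2.1}$$
Its continuum version ranges over continuous symmetric kernels, viewed as operators on $L^2(\mu)$:
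$$\begin{aligned}\max_K\ &\int K(x,x)\,d\mu(x)\\ \text{s.t. }&K(x,x)+K(y,y)-2K(x,y)\le\operatorname{dist}^2_{\mathcal M}(x,y),\\ &K1=0,\qquad 0\preceq K\preceq tI.\end{aligned}\tag{2.2}$$
By Mercer's theorem, a feasible kernel has the form $K(x,y)=\langle f(x),f(y)\rangle$ with a 1-Lipschitz map $f:\mathcal M\to\ell^2$. We call $f$, which is unique up to a linear isometry of its span, the *realization* of $K$. It is *isometric* if $\sum_i df^i\otimes df^i=g$.

**Theorem 1 (Exact isometry)** *Let Assumption 1 hold. There is $t_0>0$ such that, for every $t\in(0,t_0)$, there is a smooth positive definite field $a$ with the following properties. Let $n$ be the number of eigenvalues of $L_a$ in $(0,1]$.*

1. *The program (2.2) has optimizers. They are exactly the kernels with an isometric realization that satisfy*
$$t\,1_{(0,1)}(L_a)\preceq K\preceq t\,1_{(0,1]}(L_a).\tag{2.3}$$
2. *The realization of every optimizer is a smooth isometric embedding $\mathcal M\to\mathbb R^n$.*
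3. *Put $h=(c_dt)^{1/(d+2)}$. As $t\to0$, we have $h^{-2}a\to p^{-2/(d+2)}g^{-1}$ uniformly,*
$$n\sim(d+2)\,c_d\,h^{-d}\int p^{d/(d+2)}\,d\mathrm{vol}_g,$$
*and $\dim\ker(L_a-1)=o(n)$.*

Thus, in a suitable eigenbasis, the embedding is
$$f=\sqrt t\,\big(\sqrt{w_1}\,\varphi_1,\dots,\sqrt{w_n}\,\varphi_n\big),$$
with $w_j=1$ if $\lambda_j<1$ and $0\le w_j\le1$ if $\lambda_j=1$.

The next proposition reduces the first statement to an existence problem.

**Proposition 1** *Let $a$ be smooth and positive definite, and suppose that some kernel satisfying (2.3) has an isometric realization. Then the optimizers of (2.2) are exactly the kernels with these two properties.*

*Proof.* Let $K$ be feasible with realization $f$, and put $k_j=\langle\varphi_j,K\varphi_j\rangle\in[0,t]$. Then $k_0=0$, and $\sum_i df^i\otimes df^i\preceq g$ almost everywhere. Hence
$$\begin{aligned}\operatorname{tr}K&=\int\sum_i a(df^i,df^i)\,d\mu+\sum_{j\ge1}(1-\lambda_j)k_j\\ &\le\int\operatorname{tr}_g a\,d\mu+t\sum_{j\ge1}(1-\lambda_j)_+ .\end{aligned}$$
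Since $a$ is positive definite, equality holds exactly when $f$ is isometric almost everywhere, $k_j=t$ for $0<\lambda_j<1$, and $k_j=0$ for $\lambda_j>1$. As $0\preceq K\preceq tI$, the conditions on $k_j$ are equivalent to (2.3), and they make $f$ smooth. Conversely, a kernel with the two stated properties is feasible, so the bound is attained. □

## 3 A Rigidity Theorem in Euclidean Space

Let $b$ be a smooth field of symmetric matrices on $\mathbb R^d$, with bounded derivatives and $\|b\|_\infty\le1/2$. Put $H_b=-\operatorname{div}((I+b)\nabla)$. For a bounded Borel function $F$ of compact support, $F(H_b)$ has a smooth kernel, and we set
$$m_x^b(F)=\nabla_x\otimes\nabla_y\,F(H_b)(x,y)\big|_{y=x}.$$
This is the metric induced by the eigenmap with weights $F$. It defines a positive semidefinite matrix-valued measure $m^b_x$. For $b=0$,
$$m^0(F)=(2\pi)^{-d}\int F(|\xi|^2)\,\xi\otimes\xi\,d\xi.$$

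**Theorem 2 (Rigidity)** *Let $d\ge2$, constants $B_0,B_1,\dots$ and a compact set $J\subset(0,\infty)$ be given. There is $\delta_1>0$ with the following property. Suppose that $\|b\|_{C^j}\le B_j$ for all $j$, that $\|b\|_\infty\le\delta_1$, and that for some $\epsilon\ge0$ and $\alpha\in J$,*
$$m_x^b([0,1))\preceq c_dI+\epsilon(\alpha-\Delta)b(x)\preceq m_x^b([0,1])\quad\text{for all }x\in\mathbb R^d.\tag{3.1}$$
*Then $b=0$.*

**Remark 1** For $\epsilon=0$, this is a uniqueness statement in the spirit of Hohenberg and Kohn [HK64], but with no decay assumption on $b$.

To see the difficulty, let $\delta=\|b\|_\infty$. Smoothing the cutoff over a width $\eta$ costs about $\eta$, and linearizing in $b$ then costs $\delta^2/\eta$. No choice of $\eta$ makes both smaller than $\delta$. Lemma 4 overcomes this on spatial average, and Lemma 2 converts the averaged gain into a pointwise one.

### 3.1 Conventions

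Assume that $\delta=\|b\|_\infty$ is positive and sufficiently small. In this section, $X\lesssim Y$ means that $X\le C_\gamma\delta^{-\gamma}Y$ for every $\gamma>0$. The constants depend only on $\gamma$, $d$, $J$, $(B_j)$ and fixed cutoff functions. In particular, logarithms of $\delta$ are absorbed.

A field is *small* if each of its $C^j$ norms is $\lesssim\delta$. By interpolation, $b$ is small. The lemmas below apply to arbitrary small fields. For $\rho\ge1$ we use the norm
$$\|u\|_\rho=\sup_x\Big(\rho^{-d}\int_{B(x,\rho)}|u|^2\Big)^{1/2}.$$
Unmarked norms are $L^2$ norms or operator norms on $L^2$, and $W^r$ is the $L^2$ Sobolev space.

For $\delta^2\le\eta\le1/4$, let $\mathcal F_\eta$ be the class of smooth real functions $F$ supported in $[-1,2]$ with
$$|F^{(j)}(\lambda)|\le C_j(\eta+|\lambda-1|)^{-j}\quad\text{for all }j.$$
Write $y=|\operatorname{Im}z|$. The Helffer–Sjöstrand formula [DS99, Chapter 8] gives, for self-adjoint $H$,
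$$F(H)=\int(H-z)^{-1}\,d\nu_F(z),\qquad\int y^{-j}\,d|\nu_F|\lesssim\eta^{1-j}\quad(j\in[1,4]).\tag{3.2}$$
Here $\nu_F=\pi^{-1}\bar\partial\tilde F$, where $\tilde F$ is the fifth order Taylor extension of $F$, cut off smoothly at height $\omega=(\eta^2+|\operatorname{Re}z-1|^2)^{1/2}$. The bounds follow from $|\bar\partial\tilde F|\le Cy^5\omega^{-6}$. On the support of $\nu_F$ we have $\operatorname{Re}z\in\operatorname{supp}F$ and $|z|\le5$.

It suffices to estimate the quadratic form of $m_x^b$ at a unit vector $e$, which we suppress. Fix $\theta\in C_c^\infty(\mathbb R)$ with $\theta=1$ on $[-1,2]$. Let $\psi_x^b\in L^2$ be the derivative of $x\mapsto\theta(H_b)(x,\cdot)$ in the direction $e$, and put $\psi_x=\psi^0_x$. Then
$$m_x^b(F)=\langle\psi_x^b,F(H_b)\psi_x^b\rangle.$$

Let $\ell=2d$. The map $b\mapsto\psi_x^b$ has bounded first and second derivatives on a fixed ball about $0$ in $C^\ell$, uniformly in $x$. Indeed, $\psi_x^b$ is $\tilde\theta(H_b)(1+H_b)^{-d}$ applied to a derivative of a Dirac mass, which lies in $W^{-2d}$. Here $\tilde\theta(\lambda)=(1+\lambda)^d\theta(\lambda)$. Each resolvent factor $W^r\to W^{r+2}$ is a convergent Neumann series in $b$, and $\tilde\theta(H_b)$ is twice differentiable by the Helffer–Sjöstrand formula.

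### 3.2 Perturbation Estimates

**Lemma 1** *Let $F\in\mathcal F_\eta$ and $T\ge1/\eta$. If two small fields agree on $B(x,T)$, their values of $m_x(F)$ differ by at most $C_j(\eta T)^{-j}$, for every $j$.*

*Proof.* Write $F(r^2)=G_1(r)+G_2(r)$, where $G_1$ is obtained by cutting off the Fourier transform smoothly and evenly to $[-T/4,T/4]$. By finite propagation speed for the wave equation, the kernel of $G_1(\sqrt H)$ near $(x,x)$ is the same for both fields. Moreover, $|G_2(r)|\le C_j(\eta T)^{-j}(1+|r|)^{-j}$ for every $j$. Factoring out $(1+H)^{-d}$ on both sides of $G_2(\sqrt H)$ bounds its contribution. □

The linear response of $m^b_x(F)$ to $b$ is a tensor version of the Lindhard function [Lin54]. For $k\in\mathbb R^d$, define a symmetric operator $\sigma_F(k)$ on symmetric matrices by
$$\langle\sigma_F(k)B,B\rangle=-(2\pi)^{-d}\int\frac{F(|\xi+k|^2)-F(|\xi|^2)}{|\xi+k|^2-|\xi|^2}\,B(\xi,\xi+k)^2\,d\xi.\tag{3.3}$$
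This symbol is smooth, with derivatives of polynomial growth. We denote its Fourier multiplier by $\sigma_F(D)$.

**Lemma 2** *Let $b,b'$ be small, $F\in\mathcal F_\eta$, $\rho\ge1$ and $\beta=\|b\|_\rho+\|\nabla b\|_\rho$. Let $\phi\in L^2$ satisfy $\|\phi-\psi_x\|\lesssim\delta$. Then*
$$\|1_{[1-2\eta,1+2\eta]}(H_b)\phi\|^2\lesssim\eta+\delta^2\rho+\beta^2/\eta,\tag{3.4}$$
$$|m_x^b(F)-m_x^{b'}(F)|\lesssim(1+\delta^2/\eta^2)\,\|b-b'\|_{C^\ell},\tag{3.5}$$
$$|m_x^b(F)-m^0(F)+\sigma_F(D)b(x)|\lesssim\delta^2\rho+\beta^2/\eta.\tag{3.6}$$

*Proof.* Let $R$ and $R_0$ be the resolvents of $H_b$ and $H_0$ at $z$, where $|z|\le5$, and let $V=H_b-H_0$. By the standard bounds on Hankel functions, the gradient of the kernel of $R_0$ at distance $r$ is at most $C(r^{1-d}+r^{(1-d)/2})e^{-cyr}$. Convolving with a Schwartz function gives
$$|\nabla^jR_0\psi_x(x+u)|\le C(1+|u|)^{(1-d)/2}(1+y|u|)^{-1},\qquad j\le2.$$
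Therefore $\|R_0\psi_x\|^2\le C/y$.

In $\|VR_0\psi_x\|^2$, the ball $|u|\le\rho$ contributes $\lesssim\delta^2\rho$. A dyadic shell of radius $r\ge\rho$ contributes at most $C\beta^2r(1+yr)^{-2}$. Hence
$$\|VR_0\psi_x\|^2\lesssim\delta^2\rho+\beta^2/y.\tag{3.7}$$
From $R=R_0-RVR_0$ and ellipticity we get
$$\|R\phi\|_{W^1}^2\lesssim y^{-1}+y^{-2}(\delta^2\rho+\beta^2/y).\tag{3.8}$$
Taking $z=1+i\eta$ proves (3.4).

For $\rho=1$ we have $\beta\lesssim\delta$, so the right side of (3.8) is $\lesssim y^{-1}+\delta^2y^{-3}$. To prove (3.5), replace $\psi_x^{b'}$ by $\psi_x^b$, at a cost of $C\|b-b'\|_{C^\ell}$. By the resolvent identity, what remains is
$$\lesssim\|b-b'\|_\infty\int(y^{-1}+\delta^2y^{-3})\,d|\nu_F|,$$
and (3.2) applies.

For (3.6), first let $b$ have compact support. Expand $\psi_x^b$ to first order in $b$, and use $R=R_0-R_0VR_0+R_0VRVR_0$. Then $m_x^b(F)-m^0(F)$ is a term linear in $b$ plus a remainder
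$$\lesssim\delta^2+\int y^{-1}\Big(\delta\,\|VR_0(z)\psi_x\|+\|VR_0(z)\psi_x\|\,\|VR_0(\bar z)\psi_x\|\Big)\,d|\nu_F|.$$
By (3.7) and (3.2), this is $\lesssim\delta^2\rho+\beta^2/\eta$.

The linear term is the derivative of $m_x^{sb}(F)$ at $s=0$. By (3.2), the derivative of $F(H_{sb})$ has Fourier kernel
$$(2\pi)^{-d}\,\frac{F(|\xi|^2)-F(|\xi'|^2)}{|\xi|^2-|\xi'|^2}\;\hat b(\xi-\xi')(\xi,\xi').$$
Applying $\nabla_x\otimes\nabla_y$ on the diagonal gives $-\sigma_F(D)b(x)$.

For general $b$, cut $b$ off smoothly at radius $T$, let $T\to\infty$, and use Lemma 1. □

### 3.3 Inverting the Linear Response

Fix a smooth nonincreasing $F_*$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. A *step of width $\eta$ centered at $\lambda_*$*, where $|\lambda_*-1|\le\eta$, is the function $F_*((\lambda-\lambda_*)/\eta)$ multiplied by a fixed cutoff on the negative axis. It belongs to $\mathcal F_\eta$.

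**Lemma 3** *Let $F$ be a step of width $\eta\in[\delta^2,1/4]$, let $b$ be small, $\epsilon\ge0$ and $\alpha\in J$. If $\|\cdot\|_X$ is $\|\cdot\|_\infty$ or $\|\cdot\|_\rho$, then*
$$\|b\|_X+\|\nabla b\|_X\lesssim\big\|\big(\epsilon(\alpha-\Delta)+\sigma_F(D)\big)b\big\|_X+\delta^2 .$$

*Proof.* On $[0,\infty)$, the function $-F'$ is a probability density supported in $[1/2,3/2]$. Write the divided difference in (3.3) as an integral of $F'$ and substitute $w=\xi+sk$. This gives
$$\langle\sigma_F(k)B,B\rangle=-(2\pi)^{-d}\int_0^1\!\!\int F'\big(|w|^2+s(1-s)|k|^2\big)\,B\big(w-sk,w+(1-s)k\big)^2\,dw\,ds.$$

*Lower bound.* The part of $B(w-sk,w+(1-s)k)$ that is even in $w$ equals $B(w,w)-s(1-s)B(k,k)$. Restrict to $s\le c/(1+|k|^2)$ with $c$ small. Then the relevant spheres satisfy $1/4\le|w|^2\le3/2$, and on each of them this even part has $L^2$ norm at least a constant times $|B|$. Thus
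$$\sigma_F(k)\succeq c'(1+|k|^2)^{-1}.\tag{3.9}$$

*Regularity.* Integrating over spheres shows that the entries of $\sigma_F$ are finite sums of monomials in $k$ of degree at most four, multiplied by functions $A(|k|^2)$ of the form
$$A(u)=-\int_0^\infty\!\!\int_0^1F'(\lambda)\,s^l\,\big(\lambda-s(1-s)u\big)_+^{v}\,ds\,d\lambda.$$
Here $l\ge0$ and $v\ge d/2-1\ge0$. Uniformly in $\eta$, these functions are bounded on $[0,\infty)$ and have bounded derivatives on $[0,1]$.

For $\zeta=\frac12+i\omega$, the Mellin transform of $A$ is expressed by Beta functions:
$$\int_0^\infty A(u)u^{\zeta-1}du=-\mathrm B(\zeta,v+1)\,\mathrm B(l+1-\zeta,1-\zeta)\int_0^\infty F'(\lambda)\lambda^{v+\zeta}\,d\lambda .$$
By Stirling's formula and integration by parts, its modulus is at most
$$C(1+|\omega|)^{-(d+1)/2}(1+\eta|\omega|)^{-2}.$$
Fix $\gamma\in(0,1)$ and put $r=d/2+\gamma$. By Plancherel's theorem, $u^{1/2}A(u)$ has $W^r$ norm at most $C_\gamma\eta^{-\gamma}$ as a function of $\log u$.

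Put $\Omega=\delta^{-\gamma}$. In polar coordinates, it follows that on $|k|\le4\Omega$ the symbol $\sigma_F$ has $W^r$ norm at most $C_\gamma\Omega^C\eta^{-\gamma}$. Its supremum norm there is at most $C\Omega^4$. Here and below, the exponent $C$ depends only on $d$.

*Inversion.* Let $S(k)=\epsilon(\alpha+|k|^2)+\sigma_F(k)$. By (3.9), the eigenvalues of $S/(1+\epsilon)$ on $|k|\le4\Omega$ lie in $[c\Omega^{-2},C\Omega^4]$. We use Moser's composition estimate [Tay91, Section 3.1]: for smooth $\Psi$ with $\Psi(0)=0$,
$$\|\Psi(u)\|_{W^r}\le C_r\|\Psi\|_{C^{\lceil r\rceil+2}}(1+\|u\|_\infty)^{\lceil r\rceil+1}\|u\|_{W^r}.$$
Apply it to a cutoff of $S/(1+\epsilon)$, with $\Psi$ equal to matrix inversion on the above spectral range.

Let $\chi$ be smooth, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. We find that $\chi(k/\Omega)S^{-1}$ and $k\,\chi(k/\Omega)S^{-1}$ have $W^r$ norms at most $C_\gamma\delta^{-C\gamma}$. Since $r>d/2$, their convolution kernels obey the same bound in $L^1$. This bounds the $X$ norms of $\chi(D/\Omega)b$ and of its gradient by $C_\gamma\delta^{-C\gamma}\|S(D)b\|_X$.

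Finally, $\|b-\chi(D/\Omega)b\|_{C^1}\le C_\gamma\delta^2$, because all derivatives of $b$ are bounded. As $\gamma$ is arbitrary, the lemma follows. □

### 3.4 Energy Scales Below the Size of the Perturbation

From now on we fix
$$q=\delta^{-1/(32(d+2))},\qquad\eta=\delta/q,\qquad\rho=1/(\delta q).\tag{3.10}$$

**Lemma 4** *Let $b$ be small, and let $G\in\mathcal F_\eta$ be supported in $|\lambda-1|\le\delta q$. Then the function $x\mapsto m^b_x(G)$ satisfies*
$$\|m^b(G)-m^0(G)\|_\rho\lesssim\delta/q.$$

*Proof.* By translation, it suffices to bound the root mean square over $x\in B(0,\rho)$. Put
$$T=q^2/\delta,\qquad\kappa=\delta^{3/4},\qquad\tau=\delta^{1/2}.$$
Cut $b$ off smoothly to a field $b_1$ that equals $b$ on $B(0,2T)$ and vanishes outside $B(0,3T)$. Since $\eta T=q$, Lemma 1 shows that this changes $m_x(G)$ by at most $C\delta^2$.

Let $b_2$ be the mollification of $b_1$ at length $1/\kappa$. It is small and supported in $B(0,4T)$, and $\|\nabla b_2\|_{C^j}\lesssim\kappa\delta$ for all $j$. We write $H_i,V_i,R_i$ for the operators belonging to $b_i$.

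*Step 1: the short waves $b_1-b_2$ have little effect on average.* Choose $G_1\in\mathcal F_\eta$ equal to $1$ on $\operatorname{supp}G$ and supported in $|\lambda-1|\le2\delta q$. We apply (3.4) with width $\delta q$ and averaging radius $1$. It shows that $G(H_i)\psi_x$ and $G_1(H_i)\psi_x$ have norms $\lesssim(\delta q)^{1/2}$. Also,
$$G(H_1)-G(H_2)=G_1(H_1)\big(G(H_1)-G(H_2)\big)+\big(G_1(H_1)-G_1(H_2)\big)G(H_2).$$
Replacing $\psi_x^{b_i}$ by $\psi_x$, we obtain
$$|m_x^{b_1}(G)-m_x^{b_2}(G)|\lesssim(\delta q)^{1/2}\Big(\delta+\sum_{F\in\{G,G_1\}}\big\|\big(F(H_1)-F(H_2)\big)\psi_x\big\|\Big).\tag{3.11}$$

Now use the identity
$$R_1-R_2=-(1-R_1V_1)\,R_0(V_1-V_2)R_0\,(1-V_2R_2).$$
Each outer factor has norm $\lesssim1+\delta/y$. Let $\Pi$ be the projector onto frequencies $|\xi|\le10$. The middle factor differs from $U=\Pi R_0(V_1-V_2)R_0\Pi$ by an operator of norm $\lesssim\delta/y$.

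To bound the Hilbert–Schmidt norm of $U$, we claim that, for $\operatorname{Re}z\in[1/2,3/2]$ and $|k|\le20$,
$$\int_{|\xi|\le10}\frac{d\xi}{\big||\xi|^2-z\big|^2\,\big||\xi+k|^2-z\big|^2}\le C\,y^{-5/2}|k|^{-1/2}.\tag{3.12}$$
The region $|\xi|\le1/2$ contributes at most $Cy^{-2}$. On each remaining sphere, the set where $|\xi+k|^2$ lies in a given interval of length $y$ has measure at most $C(y/|k|)^{1/2}$. This uses $d\ge2$. Summing over such intervals bounds the spherical integral of the second factor by $Cy^{-2}(y/|k|)^{1/2}$. The radial integral of the first factor is at most $C/y$, which proves (3.12).

Since $|\hat b_1-\hat b_2|\le C\min(1,|k|/\kappa)\,|\hat b_1|$, it follows that
$$\|U\|_{\rm HS}\le Cy^{-5/4}\kappa^{-1/4}\|b_1\|\lesssim y^{-5/4}\kappa^{-1/4}\,\delta\,T^{d/2}.$$
By (3.2), $F(H_1)-F(H_2)$ is therefore the sum of an operator of norm $\lesssim\delta q^2$ and an operator $U_F$ with
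$$\|U_F\|_{\rm HS}\lesssim q^2\eta^{-1/4}\kappa^{-1/4}\,\delta\,T^{d/2}=q^{9/4}\delta^{9/16}T^{d/2}.$$
The $\psi_x$ are translates of a function with bounded Fourier transform, so $\int\|U_F\psi_x\|^2dx\le C\|U_F\|_{\rm HS}^2$. As $T/\rho=q^3$, the root mean square of (3.11) over $B(0,\rho)$ is
$$\lesssim q^{5/2}\delta^{3/2}+q^{3d/2+11/4}\delta^{17/16}.\tag{3.13}$$

*Step 2: for the long waves $b_2$, dilation averages over energies.* Fix $x\in B(0,\rho)$. For $|s-1|\le\tau$, put $b_{2,s}(u)=b_2(x+s(u-x))$. Scaling gives
$$m_x^{b_{2,s}}(G)=m_x^{b_2}\big(s^{d+2}G(s^2\,\cdot)\big).$$
Moreover, $\|b_{2,s}-b_2\|_{C^\ell}\lesssim\tau T\kappa\delta=q^2\delta^{5/4}$.

Let $\bar G$ be the average of $s^{d+2}G(s^2\,\cdot)$ against a mollifier of width $\tau$ centered at $s=1$. By (3.5),
$$|m_x^{b_2}(G)-m_x^{b_2}(\bar G)|\lesssim q^4\delta^{5/4},\tag{3.14}$$
while $m^0(\bar G)=m^0(G)$ exactly.

The function $\bar G$ is supported in $|\lambda-1|\le C\tau$. Substituting $u=s^2\lambda$ in its definition and using $\int|G|\le C\delta q$ gives $|\bar G^{(j)}|\le C_j\,\delta q\,\tau^{-1-j}$. Hence $\tau\bar G/(\delta q)\in\mathcal F_\tau$, and (3.5) yields
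$$|m_x^{b_2}(\bar G)-m^0(\bar G)|\lesssim q\,\delta^{3/2}.\tag{3.15}$$

Each term in (3.13)–(3.15) is at most $q^{2d+3}\delta^{17/16}=\delta/q$. □

*Proof of Theorem 2.* Let $F^\pm$ be the steps of width $\eta$ centered at $1\pm\eta$, and let $F^0$ be the step of width $\delta q$ centered at $1$. Put $Y=c_dI+\epsilon(\alpha-\Delta)b$. By (3.1),
$$m_x^b(F^-)\preceq Y(x)\preceq m_x^b(F^+).\tag{3.16}$$
Note also that $|m^0(F^\pm)-c_dI|\le C\eta$.

Apply Lemma 4 to $F^\pm-F^0$, and apply (3.6) to $F^0$ with averaging radius $1$. Together they give
$$\|m^b(F^\pm)-c_dI+\sigma_{F^0}(D)b\|_\rho\lesssim\delta/q.$$
By (3.16), the same bound holds with $Y$ in place of $m^b(F^\pm)$. Lemma 3 now yields
$$\beta=\|b\|_\rho+\|\nabla b\|_\rho\lesssim\delta/q.$$
Consequently, $\eta+\delta^2\rho+\beta^2/\eta\lesssim\delta/q$.

We use this in Lemma 2, with the parameters (3.10). By (3.16) and (3.4), $|Y(x)-m_x^b(F^-)|\lesssim\delta/q$ for every $x$. Then (3.6), applied to $F^-$, gives
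$$\big\|\big(\epsilon(\alpha-\Delta)+\sigma_{F^-}(D)\big)b\big\|_\infty\lesssim\delta/q.$$
By Lemma 3, $\delta=\|b\|_\infty\lesssim\delta/q$. Since $q$ is a fixed negative power of $\delta$, this is impossible for small $\delta>0$. □

## 4 Construction of the Weighted Laplacian

In this section, all norms, balls and covariant derivatives refer to the rescaled metric $g_h=h^{-2}g$, where $h\le1$. We also use $g_h$ to raise and lower indices. The curvature tensor $\mathrm{Rm}$ and its derivatives are $O(h^2)$, and the derivatives of $p$ are $O(h)$.

Put $\alpha=p^{-2/(d+2)}$ and $s=d+6$. We seek $a$ in the form
$$a=\alpha g_h+b,\qquad\|b\|_{C^s}\le\delta_*\le\tfrac12\min\alpha .$$
Let $u_j=h^{d/2}\varphi_j$ be the eigenfunctions of $L=L_a$, normalized with respect to $p\,\mathrm{vol}_{g_h}$. Unless stated otherwise, kernels refer to this measure.

A *cutoff* is a continuous function $F:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1-h]$ and $0$ on $[1+h,\infty)$. For a cutoff $F$ and $\epsilon>0$, we consider the regularized equation
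$$\sum_jF(\lambda_j)\,du_j\otimes du_j=c_d\,g_h+\epsilon(1-\Delta)b,\tag{4.1}$$
where $\Delta=-\nabla^*\nabla$.

### 4.1 Local Limits

**Lemma 5**

1. *For each $\bar\lambda$, the sums $\sum_{\lambda_j\le\bar\lambda}|\nabla^iu_j(x)|^2$ with $i\le3$ are bounded uniformly in $x$, $h$ and $b$.*
2. *Consider a sequence with $h\to0$ and base points tending to $x_*$. Suppose that $b\to b_*$ locally uniformly in normal coordinates about the base points. Put $p_*=p(x_*)$, $\alpha_*=\alpha(x_*)$ and $H=-\operatorname{div}((\alpha_*I+b_*)\nabla)$. For $F\in C_c(\mathbb R)$, the kernel of $F(L)$ converges to that of $p_*^{-1}F(H)$, locally uniformly with two derivatives in each variable.*
3. *If moreover $b_*=0$ and $1_{[0,1-h]}(L)\preceq P\preceq1_{[0,1+h]}(L)$, then the kernel of $P$ converges in the same sense to*
$$p_*^{-1}(2\pi)^{-d}\int_{\alpha_*|\xi|^2\le1}e^{i\xi\cdot(x-y)}\,d\xi.\tag{4.2}$$

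*Proof.* A unit vector $u$ in the span of the eigenfunctions with $\lambda_j\le\bar\lambda$ satisfies $\|L^lu\|\le\bar\lambda^l$. Interior elliptic estimates bound it locally in $W^{s+1}$, hence in $C^3$. Taking the supremum over $u$ proves statement 1.

By statement 1 and the Cauchy–Schwarz inequality, the kernels in statement 2 are precompact, so we only need to identify the limit. Let $u\in C_c^\infty(\mathbb R^d)$. For bounded $\tau$, the waves $\cos(\tau\sqrt L)u$ have bounded energy and lie in a fixed ball. Every limit solves the wave equation of $H$ with the same data. By uniqueness,
$$\langle u,\cos(\tau\sqrt L)u\rangle\to p_*\langle u,\cos(\tau\sqrt H)u\rangle.$$
Lévy's continuity theorem gives weak convergence of the spectral measures of $u$. Polarization then proves statement 2.

For statement 3, squeeze $P$ between continuous functions of $L$ and use the Cauchy–Schwarz inequality. The gap can be made arbitrarily small because the sphere $\alpha_*|\xi|^2=1$ has measure zero. □

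### 4.2 Bounds on All Derivatives

We need bounds that are uniform as $\epsilon\to0$. As in Günther's method [Gün89], we obtain them by applying an elliptic operator to the isometry equation.

**Lemma 6** *There are $\delta_*,h_*>0$ and constants $C_j$ with the following property. For $h\le h_*$, every $\epsilon>0$ and every cutoff $F$, each smooth solution of (4.1) with $\|b\|_{C^s}\le\delta_*$ satisfies $\|b\|_{C^j}\le C_j$ for all $j$.*

*Proof.* Let $f=(\sqrt{F(\lambda_j)}\,u_j)_{\lambda_j\le2}$ and $\Lambda=\operatorname{diag}(\lambda_j)$, so that $\|\Lambda\|\le2$. Subscripts on $f$ denote covariant derivatives, and repeated indices are summed. Put $v^l=p^{-1}\nabla_k(pa^{kl})$ and $\Theta=\epsilon(1-\Delta)b$. Then
$$a^{kl}f_{kl}+v^lf_l=-\Lambda f,\qquad\langle f_i,f_j\rangle=c_d(g_h)_{ij}+\Theta_{ij}.\tag{4.3}$$

By Lemma 5, $f$ is bounded in $C^3$. By statement 3 of that lemma, if $\delta_*$ and $h_*$ are small, then $\langle f_{ki},f_{lj}\rangle$ is uniformly close to a positive multiple of $\delta_{ki}\delta_{lj}+\delta_{kl}\delta_{ij}+\delta_{kj}\delta_{il}$. The multiple is bounded away from zero. Hence
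$$B^{ij}B^{kl}\langle f_{ki},f_{lj}\rangle\ge c_0|B|^2\quad\text{for symmetric }B.\tag{4.4}$$

Let $R\ge1$ be a radius to be fixed below. Take $h_*$ so small that balls of radius $4R$ are nearly Euclidean, and put $|u|_r=\sup_x\|u\|_{W^r(B(x,R))}$. Constants $C$ may depend on $r$ and $R$, while $c_0$ and $C_0$ do not. None depends on the number of components of $f$, since $L^2$ estimates can be summed over components.

If $\epsilon\ge1$, ordinary elliptic regularity suffices. A bound on $|b|_r$ gives bounds on $|f|_{r+1}$, then on $|\Theta|_r$, and then on $|b|_{r+2}$.

Let $\epsilon\le1$. Assume inductively that
$$|b|_{r-1}+|v|_{r-1}+\sqrt\epsilon\,|b|_{r+1}\le C,$$
which holds for $r=s-1$. Note that $W^{r-3}$ is an algebra. Then $|f|_{r+1}\le C$ by (4.3), and $|\Theta|_{r-1}\le C\sqrt\epsilon$. We must bound the finite quantity
$$\mathcal N^2=\sup_x\int_{B(x,R)}\big(|\nabla^rb|^2+|\nabla^rv|^2+\epsilon|\nabla^{r+2}b|^2\big).$$

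Apply $\mathcal L=a^{kl}\nabla_k\nabla_l+v^l\nabla_l$ to the second equation in (4.3). Use the derivative of the first equation, together with
$$2\langle f_{kl},f_j\rangle=\nabla_k\Theta_{lj}+\nabla_l\Theta_{kj}-\nabla_j\Theta_{kl}.$$
With $*$ denoting universal contractions, the result is
$$\begin{aligned}\mathcal L\Theta_{ij}={}&2a^{kl}\langle f_{ki},f_{lj}\rangle-c_d(\nabla_iv_j+\nabla_jv_i)-2\langle\Lambda f_i,f_j\rangle\\&+\nabla a*\nabla\Theta+\nabla v*\Theta+a*\mathrm{Rm}*\langle\nabla f,\nabla f\rangle.\end{aligned}$$
Inserting the definition of $\Theta$ on the left, we get
$$\begin{aligned}&\epsilon\,a^{kl}\nabla_k\nabla_l\Delta b_{ij}-c_d(\nabla_iv_j+\nabla_jv_i)+2a^{kl}\langle f_{ki},f_{lj}\rangle\\&\qquad=a*\mathrm{Rm}*\langle\nabla f,\nabla f\rangle+Z+Z'.\end{aligned}\tag{4.5}$$
Here $Z'=2\langle\Lambda f_i,f_j\rangle$ satisfies $|Z'|_r\le C$, and
$$Z=\epsilon\,a*\nabla^2b+v*\nabla\Theta+\nabla a*\nabla\Theta+\nabla v*\Theta$$
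satisfies $|Z|_{r-2}\le C\sqrt\epsilon$.

Let $\zeta$ be a standard bump function equal to $1$ on $B(x,R)$ and supported in $B(x,2R)$, with $|\nabla\zeta|\le C_0/R$. Apply $\nabla^r$ to (4.5) and integrate against $\zeta^2\nabla^rb^{ij}$. The definition of $v$ gives
$$\nabla_i\nabla^rb^{ij}=\nabla^rv^j-\nabla^rb^{ij}\,\nabla_i\log p+Z'',\qquad|Z''|_0\le C.\tag{4.6}$$
The terms of (4.5) contribute as follows.

- *The right side.* After moving two derivatives off $Z$, it contributes at most $C_0h^2\mathcal N^2+C(\mathcal N+1)$.
- *The first term.* Integration by parts gives $\epsilon\int\zeta^2a^{kl}\langle\nabla_k\nabla^{r+1}b,\nabla_l\nabla^{r+1}b\rangle$. The error is at most $C\epsilon|b|_{r+1}|b|_{r+2}\le C(\mathcal N+1)$.
- *The second term.* Integration by parts and (4.6) give $2c_d\int\zeta^2|\nabla^rv|^2$. The error is at most $C_0(R^{-1}+h)\mathcal N^2+C\mathcal N$.
- *The third term.* When all $r$ derivatives fall on $b^{kl}$, (4.4) gives at least $2c_0\int\zeta^2|\nabla^rb|^2$. When all fall on $f_{ki}$, we integrate by parts in the index $i$. Since $|f|_{r+1}\le C$, (4.6) bounds the result by $C(\mathcal N+1)$. The factor $f_{lj}$ is treated symmetrically. All remaining products are bounded in $L^2$ and contribute at most $C\mathcal N$.

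Taking the supremum over $x$, we arrive at
$$c_0\mathcal N^2\le C_0(R^{-1}+h)\mathcal N^2+C(\mathcal N+1).$$
We fix $R$ large and then $h_*$ small, independently of $r$. This bounds $\mathcal N$ and completes the induction. Sobolev embedding finishes the proof. □

### 4.3 Existence

**Lemma 7** *There is $\delta_0\in(0,\delta_*]$ such that the smooth solutions of (4.1) with $\|b\|_{C^s}\le\delta_0$ satisfy $\|b\|_{C^s}\to0$ as $h\to0$, uniformly in $\epsilon$ and $F$.*

*Proof.* Otherwise, take a sequence with $h\to0$ and base points at which some derivative of $b$ of order at most $s$ stays bounded away from zero. By Lemma 6, a subsequence converges in normal coordinates, locally with all derivatives, to a field $b_*\ne0$. It satisfies $\|b_*\|_\infty\le\delta_0$ and $\|b_*\|_{C^j}\le C_j$. We may assume that the base points converge and that $\epsilon\to\epsilon_*\in[0,\infty]$.

The left side of (4.1) is bounded. If $\epsilon_*=\infty$, then $(1-\Delta)b_*=0$, which forces the bounded field $b_*$ to vanish.

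If $\epsilon_*<\infty$, put $b'(x)=b_*(\sqrt{\alpha_*}\,x)/\alpha_*$. This change of variables turns the operator $H$ of Lemma 5 into $H_{b'}$. The resulting factor in front of $m^{b'}$ is $p_*^{-1}\alpha_*^{-(d+2)/2}=1$.

Squeeze the cutoffs between fixed continuous functions and apply Lemma 5. Then let these functions tend monotonically to $1_{[0,1)}$ and $1_{[0,1]}$. We obtain (3.1) for $b'$, with parameters $\epsilon_*$ and $\alpha_*$.

The derivative bounds on $b'$ do not depend on $\delta_0$. So if $\delta_0$ was chosen small enough, Theorem 2 gives $b'=0$, a contradiction. □

*Proof of Theorem 1.* Let $h=(c_dt)^{1/(d+2)}$ be so small that the solutions in Lemma 7 satisfy $\|b\|_{C^s}\le\delta_0/2$.

*Solving (4.1).* Fix $\epsilon$ and $F$. On the closed ball of radius $\delta_0$ in $C^s$, define
$$\mathcal T(b)=\epsilon^{-1}(1-\Delta)^{-1}\Big(\sum_jF(\lambda_j)\,du_j\otimes du_j-c_dg_h\Big).$$
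By Schauder estimates, the finitely many eigenfunctions involved are bounded in $C^{s,3/4}$. Along a convergent sequence of fields $b$, the eigenvalues converge. Subsequences of the eigenfunctions converge in $C^{s,1/2}$ to orthonormal eigenfunctions of the limit operator. Since $F$ is continuous, $\mathcal T$ is continuous and bounded into $C^{s+1,1/2}$. It is therefore compact as a map into $C^s$.

For $0<\tau\le1$, a fixed point of $\tau\mathcal T$ solves (4.1) with $\epsilon/\tau$ in place of $\epsilon$. It is smooth by bootstrapping. Hence no map $\tau\mathcal T$ with $0\le\tau\le1$ has a fixed point on the boundary of the ball. By homotopy invariance of the Leray–Schauder degree [LS34], $\mathcal T$ has a fixed point inside.

*Removing the regularization.* Keep $h$ fixed, let $\epsilon\to0$, and let the transition interval of $F$ shrink to the point $1$. By Lemma 6, a subsequence of the solutions converges smoothly. Along a further subsequence, the relevant eigenvalues, eigenfunctions and weights $F(\lambda_j)$ converge as well.

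We obtain a smooth positive definite $a=\alpha g_h+b$ and weights $w_j\in[0,1]$ with
$$\sum_jw_j\,du_j\otimes du_j=c_dg_h,$$
where $w_j=1$ for $\lambda_j<1$ and $w_j=0$ for $\lambda_j>1$. Since $u_j=h^{d/2}\varphi_j$ and $h^{d+2}=c_dt$, this reads
$$t\sum_{j\ge1}w_j\,d\varphi_j\otimes d\varphi_j=g.$$
Proposition 1 now proves statement 1.

*Asymptotics.* Lemma 7 gives the convergence of $h^{-2}a$. Apply statement 3 of Lemma 5 to $1_{[0,1)}(L)$ and to $1_{[0,1]}(L)$. On the diagonal, both kernels converge uniformly to $(d+2)c_d\,p^{-1}\alpha^{-d/2}$. Integrating against $p\,\mathrm{vol}_{g_h}$ proves statement 3.

*Injectivity.* Every optimal realization is a smooth isometric immersion into $\mathbb R^n$. Suppose that, along a sequence $h\to0$, such a realization identifies two points $x\ne y$. Then $u_j(x)=u_j(y)$ whenever $\lambda_j<1$.

The rescaled realization $(\sqrt{w_j}\,u_j)_j$ induces $c_dg_h$ and has bounded second derivatives. So the $g_h$ distance from $x$ to $y$ is bounded below. If it stays bounded along a subsequence, (4.2) gives
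$$\int_{\alpha_*|\xi|^2\le1}|e^{i\xi\cdot u}-1|^2\,d\xi=0$$
for some $u\ne0$, which is false.

If the distance tends to infinity, fix $F\in C_c((-1,1))$ with $F(0)=1$. Then $F(L)(x,\cdot)=F(L)(y,\cdot)$. The squared $L^2$ norm of this function is $F^2(L)(x,x)$. By Lemma 5, along a subsequence it converges to the squared norm of the local limit about $x$, which is positive. So the mass of the function concentrates within bounded distance of $x$. The same holds for $y$, a contradiction. □

## 5 Asymptotic Result

We now return to the discrete program.

**Assumption 2** *For each $N$, we are given points $y_1,\dots,y_N\in\mathcal M$, with matrix of squared geodesic distances $D^{\mathcal M}$, and a connected weighted graph $G$ on these points, such that*

1. *the empirical measures converge weakly to $\mu$,*
2. *$(1-\varepsilon_N)D^{\mathcal M}\le D^G\le(1+\varepsilon_N)D^{\mathcal M}$ entrywise, with $\varepsilon_N\to0$.*

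**Remark 2** The second item is the hypothesis of [PG12]. Suppose that $\mathcal M$ is a submanifold of a Euclidean space and the points are drawn independently from $\mu$. Join points within Euclidean distance $r_N$, and use squared Euclidean distances as weights. If $r_N\to0$ and $Nr_N^d/\log N\to\infty$, then Assumption 2 holds almost surely for large $N$, by [BdSLT00] and the law of large numbers.

**Theorem 3 (Convergence to isometric embeddings)** *Let Assumptions 1 and 2 hold, and fix $t\in(0,t_0)$. Let $\mathcal S$ be the set of optimizers of (2.2), and let $n$ be as in Theorem 1. Then any optimizers $K^N$ of (2.1) satisfy*
$$\inf_{K\in\mathcal S}\ \max_{i,j}\big|K^N_{ij}-K(y_i,y_j)\big|\to0.$$
*The same holds if only the $n$ leading principal components of $K^N$ are retained.*

*Proof.* Let $x_1,\dots,x_N$ be a configuration with Gram matrix $K^N$. As in [PG12, Theorem 2], the triangle inequality along shortest paths gives
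$$|x_i-x_j|^2\le D^G_{ij}\le(1+\varepsilon_N)D^{\mathcal M}_{ij}.$$
The configuration is centered. Hence $(y_i,y_j)\mapsto K^N_{ij}$ is bounded and Lipschitz, uniformly in $N$. Extend these functions to $\mathcal M\times\mathcal M$ with the same bounds.

Every subsequence has a further subsequence converging uniformly to some $K$. The samples become dense, so $K$ is symmetric, positive semidefinite and satisfies the distance constraint. By weak convergence of the empirical measures, $K1=0$, $K\preceq tI$ and $N^{-1}\operatorname{tr}K^N\to\operatorname{tr}K$.

Conversely, let $f:\mathcal M\to\mathbb R^n$ realize an element of $\mathcal S$. On each edge,
$$(1-\varepsilon_N)|f(y_i)-f(y_j)|^2\le D^G_{ij}\le d^w_{ij}.$$
The empirical covariance matrix of the $f(y_i)$ converges to $\int f\otimes f\,d\mu\preceq tI$. So after centering and scaling by a factor tending to one, these points are feasible for (2.1). Thus $\operatorname{tr}K$ is at least the optimal value of (2.2), and $K\in\mathcal S$. This proves the first claim.

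Along the same subsequence, $K^N/N$ differs by $o(1)$ in operator norm from $(K(y_i,y_j))_{ij}/N$. The latter matrix has rank at most $n$, and the two traces have the same limit. So the discarded components of the $x_i$ have mean square tending to zero. They are uniformly Lipschitz functions of $y_i$, and $\mu$ has full support, so they tend to zero uniformly. □

## 6 Additional Observations

### 6.1 Isometric Laplacian Eigenmaps

The semidefinite form of LE with $r$ coordinates [PG12, Section 5.1] has the continuum version
$$\min_P\ \operatorname{tr}(L_aP)\quad\text{s.t.}\quad\operatorname{tr}P=r,\quad P1=0,\quad0\preceq P\preceq I.\tag{6.1}$$

**Corollary 1** *Let Assumption 1 hold. For every sufficiently large integer $r$, there is a smooth positive definite $a$ such that (6.1) has an optimizer whose realization is, up to a constant factor, a smooth isometric embedding.*

*Proof.* The optimal value $V(t)$ of (2.2) is concave, hence continuous for $t>0$. By Theorem 1, $V(t)/t\to\infty$ as $t\to0$. So $V(t)=rt$ for some $t<t_0$. For an optimizer $K$, the operator $P=K/t$ has trace $r$. By (2.3), it fills the eigenspaces of $L_a$ in increasing order, and therefore solves (6.1). □

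### 6.2 A Canonical Optimizer

For $t<t_0$, the set $\mathcal S$ is a compact convex subset of a finite-dimensional space. It therefore has a unique element of least Hilbert–Schmidt norm. This kernel is determined by $(\mathcal M,g,\mu,t)$, so it is invariant under every isometry that preserves $\mu$. Each such isometry then extends to an orthogonal map of the target space. For constant $p$, we obtain an equivariant isometric embedding in the sense of [MS80].

### 6.3 The Norm Bound Cannot Be Dropped

For $t\ge(\operatorname{diam}\mathcal M)^2$, the norm bound is inactive and (2.2) is ordinary continuum MVU. On a Berger sphere with lengthened Hopf fibers, the standard inclusion into $\mathbb R^4$ maximizes the variance and is not isometric [Nay25]. Some smallness condition on $t$ is therefore necessary in Theorem 1.

## 7 Conclusion

Under Assumption 1, a sufficiently small bound on the norm of the Gram operator turns MVU into an exact isometric embedding method. The continuum optimizers are smooth, finite-dimensional eigenmaps of a weighted Laplacian selected by the program itself. Under Assumption 2, the discrete optimizers approach them uniformly. In particular, a semidefinite program yields Nash's theorem for these manifolds, though without Nash's bound on the dimension.

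The threshold $t_0$ comes from a compactness argument, so we have no effective bound on the number of coordinates needed. We also give no rate of convergence in $N$, and we do not know whether partial weights in the top eigenspace can always be avoided. Manifolds with boundary are not covered. There, the natural boundary condition of a positive definite $L_a$ forces the differential of every eigenmap to degenerate at the boundary, so a different kind of multiplier is needed.
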